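# HOW NON-GAUSSIAN CAN THE INPUT BE? SHARP COLLAPSE THRESHOLDS FOR SIGREG WITH A LINEAR ENCODER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of LeJEPA attributes feature learning to an *engine* that drives every dormant feature. The engine is derived for the BHEP statistic and transferred to SIGReg, assuming Gaussian inputs. We determine how far that assumption can be relaxed. We study the population regularizer alone, with a linear encoder of large output dimension $d$, on symmetric inputs whose quadratic forms concentrate up to a small relative error $\delta$. At low-loss local minimizers, which include the global ones, SIGReg can first lose a feature at $\delta\asymp d^{-1/3}$. The smallest possible rank of such a minimizer is $(1+o(1))\min\{d,\frac{2048}{15}\delta^{-4}\}$ as $\delta\to0$ and $d\to\infty$. Mixtures of two Gaussians attain both thresholds, so the regularizer alone can force a rank that does not grow with $d$. For a general bandwidth mixture, the constant is inversely proportional to a variance of the bandwidth. BHEP is the degenerate case: its low-loss local minimizers with mean eigenvalue at most 2 have full rank for all $\delta$ below a constant. On one nearly Gaussian input, gradient flow from any small invertible initialization ends near isotropy under BHEP and collapses under SIGReg.

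## 1 INTRODUCTION

SIGReg (Balestriero & LeCun, 2025) penalizes the distance from the embedding distribution to an isotropic Gaussian. Its purpose is to prevent dimensional collapse, in which the embedding covariance loses rank (Jing et al., 2022).

Anonymous (2027) explain how it does so for a linear encoder and Gaussian inputs. They replace SIGReg by the BHEP statistic, which has a single kernel bandwidth, and show that all dormant features feel a common force $\alpha$, the engine. The engine weakens as features emerge but remains positive. They then carry this picture over to bandwidth mixtures such as SIGReg. For non-Gaussian embeddings they compute a first-order correction for BHEP, which moves the isotropic fixed point by about $\kappa_{\rm rad}/(4d^2)$. Here $\kappa_{\rm rad}$ is the excess variance of $\|z\|^2$.

This suggests that the picture survives whenever $\kappa_{\rm rad}\ll d^2$. We show that the transfer to SIGReg fails much earlier. With $m$ active features, the normalized engine is only of order $1/m$. If a dormant feature would make $\|z\|$ fluctuate more, a bandwidth mixture exerts an opposing force on it, and that force does not decay with $m$.

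We prove three results. All concern a linear encoder, the population regularizer without an invariance term, large $d$, and symmetric inputs with a small radial fluctuation $\delta$ (Assumption 1).

- **A lower bound on the rank.** Every low-loss local minimizer of SIGReg or MMD-Gauss has rank at least $(1-o(1))\min\{d,m^*\}$, where $m^*\approx\frac{2048}{15}\delta^{-4}$. It has full rank if $\delta\le cd^{-1/3}$.
- **A matching example.** Mixtures of two Gaussians attain this bound, including its leading constant. Between the two thresholds, they also attain the largest possible number of lost features up to a constant factor. On these inputs the thresholds are $\kappa_{\rm rad}\asymp d^{4/3}$ and $\kappa_{\rm rad}\asymp d^{3/2}$, measured at the whitened encoder.
- **A limit on the BHEP proxy.** With a single bandwidth, low-loss local minimizers of bounded scale lose no feature. On the matching example, BHEP and SIGReg take the same initialization to limits of rank $d$ and rank about $m^*$, respectively.

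## 2 RELATED WORK

**Learning dynamics in self-supervised learning.** Simon et al. (2023) analyzed stepwise feature learning with linear encoders. Our starting point is Anonymous (2027). Their Appendix K.2.5 offers the untested hypothesis that one bandwidth imposes a single constraint on the radial distribution, which a rescaling can satisfy, whereas a mixture resists radial spread. Our proofs make that idea precise and show that this resistance can take the form of collapse.

**Isotropic Gaussian regularization.** The kernel form of SIGReg is due to Zimmermann et al. (2025), building on Knop et al. (2020). Das & Chaudhari (2026) show that SIGReg has little power to detect low-rank embeddings, and that the invariance term works against isotropy. Klindt et al. (2026) study what LeJEPA recovers once the embedding is Gaussian. In our example there is no invariance term, and SIGReg strictly prefers a low-rank encoder to every full-rank one.

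**Projections of high-dimensional data.** Typical one-dimensional projections are close to Gaussian scale mixtures governed by the norm (Sudakov, 1978; Diaconis & Freedman, 1984). Bobkov et al. (2023) bound their distance from a Gaussian through the variance of the norm. This effect is the source of our opposing force. Gaussian scale mixtures are a standard model of natural images (Wainwright & Simoncelli, 1999). The optimality condition we use at rank-deficient points is standard in low-rank optimization (Journée et al., 2010).

## 3 BANDWIDTH MIXTURES AND NON-GAUSSIAN INPUTS

### 3.1 PRELIMINARY: THE THREE OBJECTIVES

The input is $x\in\mathbb R^p$ with $p\ge d$. The embedding $z=W^Tx\in\mathbb R^d$ has covariance $C_Z$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and mean eigenvalue $\bar\lambda$.

**Definition 1 (Bandwidth mixture).** *Let $\pi$ be a probability measure on $(0,\infty)$. Put $\tilde q=q/(1+q/d)$ and $\gamma_q=(1+q/d)^{-d/2}$. With $z'$ an independent copy of $z$,*

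$$L(W)=\int\Big[\mathbb E e^{-q\|z-z'\|^2/(2d)}-2\gamma_q\,\mathbb E e^{-\tilde q\|z\|^2/(2d)}+\gamma_{2q}\Big]\,d\pi(q).$$

The integrand is the population BHEP statistic (Baringhaus & Henze, 1988) with squared bandwidth parameter $q/d$. The three objectives of Anonymous (2027) are the following cases.

- **BHEP:** $q=1$.
- **MMD-Gauss:** $q=\frac{4d}{2d-3}t$ with $t\sim\mathrm{Gamma}(\frac12,1)$.
- **SIGReg**, integrated exactly over directions and frequencies and divided by $\sqrt{2\pi}$: $q=db$ with $b\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$. This holds because the squared projection of $z$ on a uniform direction has the law of $b\|z\|^2$.

**Definition 2 (Bandwidth variance).** *With $M_j=\int q^je^{-q}\,d\pi$, set*

$$\beta_\pi=\frac{M_2}2,\qquad \sigma_\pi^2=\frac{M_4}{M_2}-\Big(\frac{M_3}{M_2}\Big)^2,\qquad \theta_\pi=\frac{27\,\sigma_\pi^2}{4096}.$$

Thus $\sigma_\pi^2$ is the variance of $q$ under the law proportional to $q^2e^{-q}d\pi$. It vanishes exactly when $\pi$ is a point mass. For SIGReg and MMD-Gauss, $\pi$ tends to $\chi^2_1$ as $d\to\infty$. The weighted law then tends to a Gamma law with shape $5/2$ and rate $3/2$, so $\sigma_\pi^2\to10/9$ and $\theta_\pi\to15/2048$.

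### 3.2 ASSUMPTIONS

Fix $\Lambda\ge7$. We assume $\int q^6d\pi\le\Lambda$ and $\pi([1/\Lambda,\Lambda])\ge1/\Lambda$, and call $\pi$ *mixed* if also $\sigma_\pi^2\ge1/\Lambda$. We take $\Lambda$ large enough that, for large $d$, all three objectives qualify and SIGReg and MMD-Gauss are mixed.

**Assumption 1 (Radial fluctuation $\delta$).** *The input satisfies $x\overset{d}{=}-x$ and has an invertible covariance $C_X$. For the whitened input $\tilde x=C_X^{-1/2}x$ and every $B\succeq0$,*

$$\big\|\tilde x^TB\tilde x-\operatorname{tr}B\big\|_{L^4}\le\delta\operatorname{tr}B+\Lambda\|B\|_F .$$

Gaussian inputs have $\delta=0$. So do inputs with independent symmetric coordinates and bounded standardized eighth moments, for suitable $\Lambda$ (Whittle, 1960). Any mixture of centered Gaussians with covariances between $(1-\delta)C_X$ and $(1+\delta)C_X$, where $\delta\le\frac12$, also qualifies (Appendix E).

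Throughout, $0\le\delta\le\delta_0$ and $d\ge d_0$. The positive constants $\delta_0,d_0,\ell_0,c,C$, and those implicit in $O(\cdot)$, depend only on $\Lambda$.

### 3.3 THE FORCE MATRIX

Absorbing $C_X^{1/2}$ into $W$ preserves local minimizers and ranks, so we take $C_X=I$ except in Section 5. The loss depends only on $S=WW^T/d$, whose leading eigenvalues are $\mu_i=\lambda_i/d$. The *force matrix* is

$$F=-\tfrac12\nabla_SL=\int\mathbb E\Big[\tfrac q4e^{-q(x-x')^TS(x-x')/2}(x-x')(x-x')^T-\tfrac{\tilde q}2\gamma_qe^{-\tilde qx^TSx/2}xx^T\Big]d\pi ,$$

and $\nabla_WL=-\frac4dFW$. The engine acting on a dormant unit direction $e$ is $\frac4de^TFe$. For non-Gaussian inputs it can depend on $e$.

**Definition 3.** *An encoder is **stable** if $FS=0$ and $F\preceq0$. It is **regular** if $\bar\lambda\le2$ and $L\le\ell_0$.*

A local minimizer of rank less than $d$ is stable. Indeed, if $Wy=0$ for a unit vector $y$, then replacing $W$ by $W+t\,ey^T$ adds $t^2ee^T/d$ to $S$, which forces $e^TFe\le0$. When $p=d$, a full-rank critical point has $F=0$ and is also stable.

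Appendix A shows that regular local minimizers exist. It also shows that for SIGReg and MMD-Gauss, $L\le\ell_0$ already implies $\bar\lambda\le2$, and that every global minimizer is regular.

## 4 COLLAPSE THRESHOLDS

### 4.1 A LOWER BOUND ON THE RANK

**Theorem 1 (Necessary condition for collapse).** *Let $\pi$ be mixed and let Assumption 1 hold. Every regular stable encoder of rank $m<d$, and hence every regular local minimizer of that rank, satisfies*

$$\frac{1-C\delta}{m}\le\theta_\pi\,\delta^3\Big(\delta+\frac{C}{\sqrt{d-m}}\Big).$$

*The same holds with $1/m$ replaced by the larger quantity $\sum_i\lambda_i^2/(\sum_i\lambda_i)^2$.* (Proof in Appendix D.)

**Engine against drag.** The proof has a simple informal reading. Suppose a hidden sign multiplies the variances of $m$ equal active features by $1\pm s$, and the variance of a dormant feature by $1\pm s'$. To leading order, the dormant feature feels the force

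$$\alpha\approx\frac{4\beta_\pi}d\Big[\underbrace{\frac1m}_{\text{Gaussian engine}}-\underbrace{\frac{\sigma_\pi^2}{16}s^3(s'-s)}_{\text{radial drag}}\Big].$$

At $d=128$ and $m=96$, the first term gives about $3.1\times10^{-5}$ for SIGReg and $6.0\times10^{-5}$ for BHEP. Table 4 of Anonymous (2027) lists $3.21\times10^{-5}$ and $5.97\times10^{-5}$. For $s'=\delta$, the drag is largest at $s=\frac34\delta$, where it equals $\theta_\pi\delta^4$.

### 4.2 A MATCHING EXAMPLE

For a diagonal $d\times d$ matrix $D$, consider the whitened input

$$\mathcal X_D=\tfrac12\mathcal N(0,I+D)+\tfrac12\mathcal N(0,I-D).$$

**Theorem 2 (Sufficient condition for collapse).** *Let $\pi$ be mixed, and let $m<d$ satisfy*

$$\frac{1+C\delta}{m}\le\theta_\pi\,\delta^3\Big(\delta+\frac{1}{\sqrt{d-m}}\Big).$$

*Put $D_i=\frac34\delta$ for $i\le m$ and $D_i=\delta+\frac1{4\sqrt{d-m}}$ for $i>m$. Then $\mathcal X_D$ satisfies Assumption 1. On this input every regular stable encoder, and hence every regular local minimizer, has rank at most $m$.* (Proof in Appendix E.)

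The two conditions differ only in the factors $1\pm C\delta$ and the coefficient of $1/\sqrt{d-m}$. For SIGReg and MMD-Gauss, Theorem 2 covers every global minimizer.

Collapse does not require a gap between two groups of features.

**Proposition 1.** *Let $\pi$ be mixed, $\delta>0$, and $D_i=\frac34\delta+\frac{i\delta}{4d}$. Every regular local minimizer on $\mathcal X_D$ has rank at most $C\sqrt d/\delta^2$.* (Proof in Appendix E.)

### 4.3 THE RESULTING REGIMES

Let $m_{\min}$ be the smallest rank of a regular local minimizer, over all inputs satisfying Assumption 1. Define

$$m^*=\frac1{\theta_\pi\delta^4}=\frac{4096}{27\,\sigma_\pi^2\,\delta^4}.$$

**Corollary 1.** *Let $\pi$ be mixed.*

1. *If $\delta\le cd^{-1/3}$, then $m_{\min}=d$.*
2. *If $\delta\ge Cd^{-1/3}$ and $d\le m^*/2$, then $c(d\delta^3)^2\le d-m_{\min}\le C(d\delta^3)^2$.*
3. *In all cases, $m_{\min}=(1+O(\delta^{2/3}))\min\{d,m^*\}$.*

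The proof is in Appendix E. The first feature can therefore be lost at $\delta\asymp d^{-1/3}$, and a fixed fraction of the features at $\delta\asymp d^{-1/4}$. On the input of Theorem 2, the whitened encoder has $\kappa_{\rm rad}=(\operatorname{tr}D)^2+2\operatorname{tr}D^2\asymp\delta^2d^2$, which gives the exponents quoted in the introduction.

### 4.4 BHEP IS THE EXCEPTION

**Theorem 3 (Single bandwidth).** *Let $\pi$ be a point mass and let Assumption 1 hold. Every regular local minimizer has rank $d$. If $p=d$, every regular stable encoder has $\lambda_i=1+O(\delta+d^{-1/2})$ for all $i$.* (Proof in Appendix C.)

Every other fixed $\pi$ with a finite sixth moment is mixed for some $\Lambda$, and so collapses by Theorem 2. Within this family, the property that makes BHEP tractable is exactly the property that removes the drag.

## 5 GRADIENT FLOW ON THE EXAMPLE

Take $m^*$ for SIGReg with $\delta>0$. Let $m=\lceil(1+C\delta)m^*\rceil$, with $C$ from Theorem 2, and suppose $d\ge2m$. Let $D$ be as in that theorem, so that $\|D\|\le2\delta$. The input is $x=C_X^{1/2}\tilde x$, where $\tilde x\sim\mathcal X_D$ and $C_X$ is any positive definite matrix.

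**Theorem 4 (One input, two outcomes).** *Run $\dot W=-\nabla L(W)$ from any invertible $W(0)$ with $L(W(0))\le L(0)$. This includes all sufficiently small invertible initializations and all encoders with $C_Z=I$. Under SIGReg and under BHEP the flow converges.*

- *Under SIGReg, the limit has rank between $(1-C\delta)m^*$ and $m$.*
- *Under BHEP, the limit has $\lambda_i=1+O(\delta)$ for all $i$.*

The proof is in Appendix F and assumes no alignment of the weights. The isotropic state is where the two phases of Anonymous (2027) end. On this input, SIGReg started from that state enters a further phase, in which all but about $m^*$ features die.

## 6 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

For linear encoders on inputs satisfying Assumption 1, we found matching bounds on the rank that SIGReg retains at low loss. The BHEP proxy misses this collapse because the drag is proportional to the bandwidth variance.

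The results concern the population loss without an invariance term. They do not cover finite batches or the frequency quadrature used in implementations. For general inputs, we do not exclude local minimizers of high loss. The constants $\delta_0$, $d_0$ and $\ell_0$ are not explicit, and $2048/15$ is large, so we make no claim about experiments at $d=128$.

A nonlinear encoder could reduce radial fluctuation by normalizing its features instead of discarding them. Which of these it does during training remains open.

## A NOTATION AND REGULAR ENCODERS

We write $\beta=\beta_\pi$ and $\sigma=\sigma_\pi$. For matrices $\|\cdot\|$ is the operator norm, and for random variables $\|\cdot\|_r$ is the $L^r$ norm. A prime denotes the same quantity for the independent copy $x'$. Put

$$Q=x^TSx,\quad\rho=x^TSx',\quad\tau=\operatorname{tr}S=\bar\lambda,\quad u=\tau-1,\quad v=\operatorname{Var}Q,\quad w=\operatorname{tr}S^2,$$

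$$\omega=\delta+|u|+\sqrt w,\quad\varepsilon=e^{-qQ/2},\quad\varphi(q)=\mathbb E\varepsilon,\quad\Delta(q)=\varphi(q)-e^{-q/2},\quad H_q=\mathbb E[\varepsilon xx^T].$$

The norm $\|\Delta\|$ is taken in $L^2(\pi)$.

If $\tau\le2$, then $\tau^2/d\le w\le2\|S\|$ and $\|S\|\le\sqrt w$. For a unit vector $e$, Assumption 1 then gives

$$\|Q-1\|_4\le C\omega,\qquad v\le C(\delta^2+w),\qquad\|e^Tx\|_8\le C,\qquad\|\rho\|_8\le C\sqrt w. \tag{1}$$

For the last bound, condition on $x$ and apply the assumption with $B=S^2$.

Since $|\rho|\le(Q+Q')/2$, we always have $\varepsilon\varepsilon'\cosh(q\rho)\le1$. We also use the elementary bounds

$$|q-\tilde q|\le\frac{q^2}d,\qquad|\gamma_q-e^{-q/2}|\le\frac{q^2}d,\qquad\sup_{y\ge0}|e^{-\tilde qy/2}-e^{-qy/2}|\le\frac qd. \tag{2}$$

The pairwise kernel equals $\varepsilon\varepsilon'e^{q\rho}$. Averaging over $x'\mapsto-x'$ and using (2) gives, for every $S$,

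$$L=\|\Delta\|^2+\int\mathbb E\big[\varepsilon\varepsilon'(\cosh q\rho-1)\big]d\pi+O(1/d). \tag{3}$$

**Lemma 1.** *(a) If $\tau\le2$, then $L\le C(\omega^2+1/d)$ and $\omega\le C(\delta+\sqrt{L+1/d})$.*

*(b) For SIGReg and MMD-Gauss, $L\le\ell_0$ implies $\tau\le2$, provided $\ell_0$ and $1/d_0$ are small enough.*

*Proof.* (a) We have $|\Delta(q)|\le Cq\omega$, $\varepsilon\varepsilon'(\cosh q\rho-1)\le q^2\rho^2/2$ and $\mathbb E\rho^2=w$. With (3), this proves the upper bound on $L$.

The integrand in (3) is at least $\frac{q^2}2\mathbb E[\varepsilon\varepsilon'\rho^2]=\frac{q^2}2\operatorname{tr}(SH_qSH_q)$. Jensen's inequality under the probability weight $(e^Tx)^2$ gives

$$e^TH_qe\ge\exp\big(-\tfrac q2\mathbb E[Q(e^Tx)^2]\big)\ge e^{-Cq}.$$

Integrating over $q\in[1/\Lambda,\Lambda]$ yields $\|\Delta\|^2+cw\le L+C/d$. On that interval we also have

$$c|u|\le|e^{-q\tau/2}-e^{-q/2}|\le|\Delta(q)|+C(\delta+\sqrt w),$$

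which proves the bound on $\omega$.

(b) For large $d$, both laws $\pi$ have a density bounded below on $[\frac12,2]$. By (3), some $q\in[\frac12,1]$ satisfies $\Delta(q)^2+\Delta(2q)^2\le C(L+1/d)$. Hence

$$\mathbb E(\varepsilon-e^{-q/2})^2=\Delta(2q)-2e^{-q/2}\Delta(q)\le C\sqrt{L+1/d}.$$

Assumption 1 gives $\mathbb EQ^2\le C\tau^2$, so $\mathbb P(Q>\frac34\tau)\ge c$ by the Paley–Zygmund inequality. If $\tau>2$, the left side is therefore bounded below by a constant, a contradiction. ∎

**Choice of constants.** The arguments below need $\omega\le\omega_0$ for a small constant $\omega_0\le\frac12$. We choose $\ell_0$, $\delta_0$ and $1/d_0$ so that, by Lemma 1(a), every regular encoder satisfies this.

An encoder with $C_Z=I$ has $L\le C(\delta^2+1/d)$, and we decrease $\delta_0$ and $1/d_0$ until this is below $\ell_0$. The regular set is then compact and nonempty. The minimum of $L$ over it has $L<\ell_0$ and $\tau\le\frac32$, so it is a local minimizer. Under Lemma 1(b), global minimizers exist and are regular.

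## B EXPANSION OF THE FORCE

Define the radial part of the force by $F_0=\int\frac q2\Delta(q)H_q\,d\pi$.

**Lemma 2.** *If $\omega\le\frac12$, then*

$$F=F_0+bI-\beta S+RS+SR+E,$$

*where $|b|\le Cw$, $\|R\|\le C\omega$, and $\|E\|\le C\big(\omega w+(\omega^2+\sqrt w)\|S\|\big)$. In particular,*

$$\|F-F_0-bI+\beta S\|\le C\omega\|S\|. \tag{4}$$

*Proof.* Fix a unit vector $e$ and put $y=e^Tx$. By exchangeability and symmetry, the pairwise part of $e^TFe$ at bandwidth $q$ is

$$\tfrac q2\,\mathbb E\big[\varepsilon\varepsilon'\big(y^2\cosh q\rho-yy'\sinh q\rho\big)\big].$$

Expand $\cosh$ to second order and $\sinh$ to first order. Because $\varepsilon\varepsilon'\cosh q\rho\le1$, the remainders inside the expectation are at most $q^4\rho^4y^2$ and $q^3|\rho|^3|yy'|$. By (1), they contribute $O(w^{3/2})$ after integration in $q$. The retained terms are

$$\tfrac q2\varphi\,e^TH_qe+\tfrac{q^3}4\mathbb E[\varepsilon\varepsilon'\rho^2y^2]-\tfrac{q^2}2e^TH_qSH_qe.$$

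In the middle term, Hölder's inequality and (1) let us replace $\varepsilon\varepsilon'$ by $e^{-q}$ at an integrated cost of $O(\omega w)$. Assumption 1 with $B=S^2$ gives

$$\mathbb E[\rho^2y^2]=\mathbb E[(x^TS^2x)y^2]=w+O(\delta w+\sqrt w\|S\|).$$

The middle term therefore contributes $M_3w/4$, up to the stated error.

For the last term, (1) gives $\|H_q-e^{-q/2}I\|\le Cq\omega$. Thus

$$-\int\tfrac{q^2}2H_qSH_q\,d\pi=-\beta S+RS+SR+O(\omega^2\|S\|),\qquad\|R\|\le C\omega.$$

By (2), the target part of $F$ equals $-\int\frac q2e^{-q/2}H_q\,d\pi+\mathbb E[\chi(Q)xx^T]$, for a scalar function with $|\chi|+|\chi'|\le C/d$. The second summand is $\chi(1)I+O(\omega/d)$, and $1/d\le4w$. Collecting terms, with $b=M_3w/4+\chi(1)$, proves the lemma. ∎

## C STABLE POINTS AND PROOF OF THEOREM 3

Put

$$a_0=\int\tfrac q2\Delta\varphi\,d\pi,\qquad\eta=\int\tfrac{q^2}4e^{-q/2}\Delta\,d\pi,$$

and let $\mu_{\min}$ be the smallest eigenvalue of the $p\times p$ matrix $S$.

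**Lemma 3.** *At a regular stable encoder,*

$$|u|+\|\Delta\|\le C(\delta^2+\|S\|),\qquad\eta=\frac{\beta\sigma^2}{16}v+O(\delta^3+\|S\|), \tag{5}$$

$$\|S\|-\mu_{\min}\le C(\delta^3+\omega\|S\|). \tag{6}$$

*If $\pi$ is a point mass, (6) holds without the term $\delta^3$.*

*Proof.* Since $\|H_q-\varphi I\|\le Cq\omega$, we have $\|F_0-a_0I\|\le C\omega\|\Delta\|$. Together with (4), this gives

$$\|F-(a_0+b)I+\beta S\|\le C\omega(\|\Delta\|+\|S\|).$$

The quadratic form of $F$ vanishes on a top eigenvector of $S$ and is nonpositive on a bottom one. Hence

$$|a_0|\le C(\|S\|+\omega\|\Delta\|),\qquad\|S\|-\mu_{\min}\le C\omega(\|\Delta\|+\|S\|). \tag{7}$$

Let $X=|u|+\delta^2+\|S\|$, so that $\omega^2\le CX$. Taylor expansion at $Q=1$, with (1), gives

$$\Delta(q)=e^{-q/2}\Big(-\frac q2u+\frac{q^2}8v\Big)+O\big((q^2+q^3)\,\omega X\big),\qquad\|\Delta\|\le CX. \tag{8}$$

Insert (8) into $a_0$, using $|\varphi-e^{-q/2}|\le Cq\omega$. By (7),

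$$-\frac{M_2}4u+\frac{M_3}{16}v=O(\|S\|+\omega X). \tag{9}$$

Since $v\le C(\delta^2+\|S\|)$ and $\omega$ is small, (9) implies $X\le C(\delta^2+\|S\|)$. This proves the first part of (5).

It follows that $\omega\le C(\delta+\sqrt w)$. Using $\delta^2\sqrt w\le\delta^3+\delta w$, we obtain $\omega X\le C(\delta^3+\omega\|S\|)$, and (7) gives (6). Finally, (8) and (9) give

$$\eta=-\frac{M_3}8u+\frac{M_4}{32}v+O(\omega X)=\frac v{32}\Big(M_4-\frac{M_3^2}{M_2}\Big)+O(\delta^3+\|S\|),$$

and $M_4-M_3^2/M_2=2\beta\sigma^2$.

If $\pi$ is a point mass at $q$, then $\varphi(q)\ge e^{-q\tau/2}\ge c$, so $|a_0|\ge c\|\Delta\|$. The first inequality in (7) gives $\|\Delta\|\le C\|S\|$, and the second gives the last claim. ∎

**Proof of Theorem 3.** By Lemma 3, a regular stable encoder has $\mu_{\min}\ge(1-C\omega)\|S\|>0$. A local minimizer of rank less than $d$ would be stable with $\mu_{\min}=0$, so it cannot be regular.

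If $p=d$, then $\mu_{\min}\le\tau/d\le\|S\|$, so $\|S\|\le C/d$. By (5), $\omega\le C(\delta+d^{-1/2})$. Every eigenvalue of $S$ is $(1+O(\omega))/d$, as claimed. ∎

For later use, suppose a regular stable encoder has $\mu_{\min}\le C\delta^3$. Then Lemma 3 and (1) give

$$\|S\|+w\le C\delta^3,\qquad|u|+v+\|\Delta\|\le C\delta^2,\qquad\omega\le C\delta,\qquad\eta=\frac{\beta\sigma^2}{16}v+O(\delta^3). \tag{10}$$

## D PROOF OF THEOREM 1

Here $\mu_{\min}=0$, so (10) applies. The error in Lemma 2 then satisfies $\|E\|\le C(\delta w+\delta^5)$, because $\delta^3\sqrt w\le\delta w+\delta^5$.

For $T\succeq0$ of trace one, write $Q_T=x^TTx$. Expanding $\varepsilon$ to first order at $Q=1$ gives

$$\operatorname{tr}(H_qT)-\varphi=\mathbb E[\varepsilon(Q_T-1)]=-\tfrac q2e^{-q/2}\operatorname{Cov}(Q,Q_T)+O\big(q^2\delta^2\|Q_T-1\|_2\big).$$

Multiply by $\frac q2\Delta(q)$ and integrate:

$$\operatorname{tr}(F_0T)=a_0-\eta\operatorname{Cov}(Q,Q_T)+O\big(\delta^4\|Q_T-1\|_2\big). \tag{11}$$

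We compare two test matrices.

- Let $T$ be the projector onto $\ker S$, divided by its trace. By Assumption 1, $\|Q_T-1\|_2\le\zeta:=\delta+\Lambda/\sqrt{d-m}$.
- For the matrix $S/\tau$, the corresponding norm is $s:=\sqrt v/\tau\le C\delta$, and the covariance in (11) is $\tau s^2$.

Stability gives $\operatorname{tr}(FT)\le0=\operatorname{tr}(FS)$. The scalar terms $a_0$ and $b$ cancel in the difference. Also $ST=0$ and $|\operatorname{tr}(RS^2)|\le C\delta w$. By Lemma 2 and (11),

$$0\ge\operatorname{tr}\big(F(T-S/\tau)\big)=\frac{\beta w}\tau-\eta\big(\operatorname{Cov}(Q,Q_T)-\tau s^2\big)+O(\delta w+\delta^4\zeta).$$

By Cauchy–Schwarz, $|\operatorname{Cov}(Q,Q_T)|\le\tau s\zeta$, so the factor multiplying $\eta$ is $O(\delta\zeta)$. By (10), we may replace $\eta$ by the nonnegative number $\beta\sigma^2s^2/16$, and $\tau$ by 1, within the same error. Therefore

$$(1-C\delta)\,w\le\frac{\sigma^2}{16}s^3(\zeta-s)+C\delta^4\zeta.$$

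Now $s^3(\delta-s)\le\frac{27}{256}\delta^4$ for all $s\ge0$, and $s^3(\zeta-\delta)\le C\delta^3/\sqrt{d-m}$. Since $\sigma^2\ge1/\Lambda$, the remaining errors can be absorbed:

$$(1-C\delta)\frac w{\tau^2}\le\theta_\pi\delta^3\Big(\delta+\frac C{\sqrt{d-m}}\Big).$$

Finally, $w/\tau^2=\sum_i\lambda_i^2/(\sum_i\lambda_i)^2\ge1/m$. ∎

## E THE TWO-GAUSSIAN EXAMPLE

**Checking Assumption 1.** We use Gaussian hypercontractivity: a polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_4\le3\|P\|_2$ (Janson, 1997, Chapter 5).

Suppose that $x\sim\mathcal N(0,\Sigma_\xi)$ given a label $\xi$, with $\|\Sigma_\xi\|\le\frac32$. Then

$$\|x^TBx-\operatorname{tr}(B\Sigma_\xi)\|_4\le3\sqrt2\cdot\tfrac32\|B\|_F\le6.5\|B\|_F.$$

If $\|\Sigma_\xi-I\|\le\delta$, the remaining term obeys $|\operatorname{tr}(B\Sigma_\xi)-\operatorname{tr}B|\le\delta\operatorname{tr}B$. In Theorem 2, $\Sigma_\xi=I+\xi D$ with $\xi=\pm1$, and this term is $\operatorname{tr}(BD)\le\delta\operatorname{tr}B+\frac14\|B\|_F$. In both cases the assumption holds with $\Lambda=7$.

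**Lemma 4 (Water-filling).** *Let $\pi$ be mixed and $1/d\le2\theta_\pi\delta^3$. Let $\mathcal X_D$ satisfy Assumption 1, with $\frac34\delta\le D_1\le\dots\le D_d\le\frac12$. At every regular stable encoder there are numbers $t$, $g$ and $e_i$ such that*

$$\mu_i=(t-gD_i+e_i)_+,\qquad|e_i|\le C\delta\mu_1,\qquad g\ge(1-C\delta)\,4\theta_\pi\delta^3.$$

*Proof.* Since $\mu_{\min}\le2/d\le C\delta^3$, (10) applies. Gaussian integration gives

$$\mathbb E[\varepsilon xx^T\mid\xi]=\mathbb E[\varepsilon\mid\xi]\,(\Sigma_\xi^{-1}+qS)^{-1},$$

and the last matrix is $\Sigma_\xi+O(q\|S\|)$. Hence

$$H_q=\varphi I+\mathbb E[\xi\varepsilon]\,D+O(q\|S\|).$$

Let $r=\mathbb E[\xi Q]=\operatorname{tr}(SD)$, so that $\frac34\delta\tau\le r\le\sqrt v\le C\delta$. Taylor expansion gives $\mathbb E[\xi\varepsilon]=-\frac q2e^{-q/2}r+O(q^2\delta^2)$. It follows that

$$F_0=a_0I-\beta gD+O(\delta^2\|S\|)$$

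for a scalar $g$ with $\beta g=\eta r+O(\delta^4)$. By (10) and $v\ge r^2$,

$$g\ge\frac{\sigma^2}{16}r^3-C\delta^4\ge(1-C\delta)\,4\theta_\pi\delta^3.$$

By (4), $S+F/\beta=tI-gD+O(\delta\|S\|)$ for a scalar $t$. Since $S\succeq0\succeq F$ and $FS=0$, the matrix $S$ is the positive part of $S+F/\beta$. Weyl's eigenvalue inequality completes the proof. ∎

**Proof of Theorem 2.** The hypothesis gives $1/d<1/m\le2\theta_\pi\delta^3$, so Lemma 4 applies. Suppose $\mu_{m+1}>0$. Since $D_1=D_m$,

$$\mu_1\le(1+C\delta)\mu_m\le\frac{1+C\delta}m.$$

Comparing the indices $m$ and $m+1$ gives

$$\frac g4\Big(\delta+\frac1{\sqrt{d-m}}\Big)=g(D_{m+1}-D_m)\le\mu_m+C\delta\mu_1\le\frac{1+C\delta}m.$$

With the lower bound on $g$, this contradicts the hypothesis once its constant is large enough. ∎

**Proof of Proposition 1.** The claim is trivial if $d<\delta^{-4}$. Otherwise Lemma 4 applies. Let $m$ be the rank, and put $G=g(D_m-D_1)\ge c\delta^4(m-1)/d$. For $i\le m$,

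$$\mu_i=\mu_m+g(D_m-D_i)+O(\delta\mu_1).$$

Taking $i=1$ gives $\mu_1\le2(\mu_m+G)$. Averaging over $i\le m$ then gives

$$\frac\tau m\ge\mu_m+\frac G2-C\delta\mu_1\ge\frac G4.$$

Hence $m(m-1)\le Cd/\delta^4$. ∎

**Proof of Corollary 1.**

1. A rank $m<d$ would give $1/d\le C\delta^3$ by Theorem 1.

2. If $m<d\le m^*/2$, Theorem 1 gives $1/(4d)\le C\delta^3/\sqrt{d-m}$, which is the upper bound. For the lower bound, take $d-m=\lfloor(\theta_\pi d\delta^3/4)^2\rfloor$. Under the hypotheses this lies between $1$ and $d/2$. Thus $(1+C\delta)/m\le4/d\le\theta_\pi\delta^3/\sqrt{d-m}$, and Theorem 2 applies.

3. The case $\delta=0$ is covered by part 1. For the upper bound, use Theorem 2 with $m=\lceil(1+C\delta)m^*\rceil$ if this is less than $d$, and use $m_{\min}\le d$ otherwise. For the lower bound, it suffices to consider a rank $m<\min\{(1-\delta^{2/3})d,\ m^*\}$. Then $d-m\ge\delta^{2/3}m$, and Theorem 1 gives
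$$1-C\delta\le\frac m{m^*}+C\delta^{8/3}\sqrt m\le\frac m{m^*}+C\delta^{2/3}.\qquad∎$$

## F PROOF OF THEOREM 4

We compute $S$ and $F$ in whitened coordinates, so $S=C_X^{1/2}WW^TC_X^{1/2}/d$.

**The initial conditions.** At $S=0$, the force $F$ is a positive multiple of $I$. Hence all sufficiently small $W$ have $L(W)\le L(0)$. Since $\gamma_{2q}\ge\gamma_q^2$, we also have $L(0)\ge\int(1-\gamma_q)^2d\pi\ge c$. By Lemma 1(a), encoders with $C_Z=I$ qualify as well.

**Step 1: the sublevel set is bounded.** Both objectives have $\int q\,d\pi=1$, so $\int\gamma_q\,d\pi\ge e^{-1/2}>0.6$ by Jensen's inequality. The pairwise term of $L$ is nonnegative and equals 1 at $W=0$. Therefore $L(W)\le L(0)$ implies

$$0.1\le\int\mathbb Ee^{-\tilde qQ/2}\,d\pi\le\int(1+\tilde q\tau/2)^{-1/2}d\pi.$$

The second inequality uses $\det(I+\tilde qS\Sigma_\xi)\ge1+\tilde q\tau/2$. The right side tends to zero as $\tau\to\infty$, uniformly in $d$, because the laws $\pi$ are tight on $(0,\infty)$. So $\tau\le R_0$ for an absolute constant $R_0$.

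**Step 2: the flow converges to a stable point.** For both objectives $\pi$ has bounded support. The loss is built from integrals of inverse square roots of determinants that are at least one, so it is real analytic in $W$. A bounded gradient-flow trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984).

The flow is $\dot W=N(t)W$, where the symmetric matrix $N=\frac4dC_X^{1/2}FC_X^{1/2}$ converges to some $N_\infty$. In particular, $W(t)$ stays invertible at all finite times.

Suppose $N_\infty$ has positive eigenvalues. Let $P$ project onto their eigenspaces, and let $\nu$ be the smallest of them. Choose $t_0$ so that $\|N(t)-N_\infty\|\le\nu/4$ for $t\ge t_0$. Along any solution of $\dot y=Ny$, the form $V=\|Py\|^2-\|y-Py\|^2$ then satisfies

$$\dot V\ge2\nu\|Py\|^2-\tfrac\nu2\|y\|^2\ge\nu V.$$

Since $W(t_0)$ is invertible, some solution $y=W(t)y_0$ has $V>0$ at time $t_0$. That solution is unbounded, contradicting Step 1. So $F\preceq0$ at the limit, and the limit is stable.

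**Step 3: the limit is regular.** We compare with the Gaussian case. Let $y\sim\mathcal N(0,I)$ and $\tilde Q=y^TSy$, and define

$$f(t)=\int\tfrac q2e^{-qt/2}\big(e^{-qt/2}-e^{-q/2}\big)d\pi,\qquad\tilde F=\mathbb E[f(\tilde Q)yy^T].$$

Given the labels, each of $\tilde x$ and $(\tilde x-\tilde x')/\sqrt2$ has the law of $\Sigma^{1/2}y$ for some $\Sigma$ with $\|\Sigma-I\|\le2\delta$. The matrix $\Sigma^{1/2}S\Sigma^{1/2}-S$ has trace norm $O(\delta)$, so the corresponding quadratic form differs from $\tilde Q$ by $O(\delta)$ in $L^2$. With (2), this gives $\|F-\tilde F\|\le C(\delta+1/d)$.

Let $e$ be a bottom eigenvector of $S$, with eigenvalue $\mu\le R_0/d$. The variable $\tilde Q-\mu(e^Ty)^2$ is independent of $e^Ty$, and $f$ is Lipschitz. Hence $e^T\tilde Fe=\mathbb Ef(\tilde Q)+O(1/d)$. Stability gives $e^TFe-\operatorname{tr}(FS)\le0$, and therefore

$$\mathbb E\big[f(\tilde Q)(1-\tilde Q)\big]\le C(\delta+1/d).$$

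The mean value theorem gives

$$f(t)(1-t)\ge(t-1)^2\int\tfrac{q^2}4e^{-q(t+1)}d\pi.$$

By Markov's inequality, $\mathbb P(\tilde Q>324R_0)\le1/324$. By Cauchy–Schwarz and hypercontractivity, this event carries at most half of $\mathbb E(\tilde Q-1)^2=u^2+2w$. It follows that $u^2+2w\le C(\delta+1/d)$. By Lemma 1(a), the limit is regular once $\delta_0$ and $1/d_0$ are small enough.

**Step 4: conclusion.** For SIGReg, Theorem 2 bounds the rank of the limit by $m$. At least $d-m\ge c\delta^{-4}$ features are therefore lost, and Theorem 1 bounds the rank below by $(1-C\delta)m^*$. For BHEP, Theorem 3 applies with $d^{-1/2}\le C\delta^2$. ∎
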